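# A short proof of asymptotic normality for the conditional distribution estimator in the single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the central limit theorem of Hamdaoui, Bouchentouf, Rabhi and Guendouzi (2017) for the kernel estimator of a conditional distribution function. The data are i.i.d., the functional index is fixed, and the target value lies in $(0,1)$. Under local Hölder, kernel and small ball assumptions, with a local sample size tending to infinity, the estimator is asymptotically normal about a deterministic centre. That centre can be replaced by the true value if and only if the normalized bias tends to zero. This condition replaces a stronger assumption of the original paper that is incompatible with its other assumptions. Under the same condition we obtain an asymptotic $(1-\gamma)$ confidence interval.

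**2020 Mathematics Subject Classification:** 62G05, 62G20, 62R10

**Key words and phrases:** central limit theorem, conditional distribution, functional index, ratio estimator

## 1 Introduction

In a single functional index model, a curve acts on a real response through one linear projection. Ait Saidi *et al.* (2008) studied the choice of this projection by cross-validation. Attaoui *et al.* (2011) obtained convergence rates for the kernel conditional density estimator, and Ling and Xu (2012) proved its asymptotic normality for mixing data. Hamdaoui *et al.* (2017, Theorem 1) stated the corresponding limit theorem for the conditional distribution function with i.i.d. data. Their argument rests on a four-term decomposition, three lemmas, and three limits for which they refer to Ezzahrioui and Ould-Saïd (2008).

Closely related results are those of Ferraty *et al.* (2007) for functional regression, of Gardes and Girard (2012) for conditional tails, and of the recent preprint of Merai [11] for recursive estimators with a real covariate. The customary proof, written out in [11], splits the error into a centred sum, a bias and a random denominator. It then proves a law of large numbers for the denominator, finds the variance of the sum, checks Lindeberg's or Lyapunov's condition, and reassembles the pieces by Slutsky's lemma.

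The purpose of this note is to prove the theorem without splitting the estimator. The estimator is at most a given level exactly when one sum of bounded i.i.d. variables is nonpositive, and the first two moments of one summand determine the limiting probability of that event. The denominator never has to be estimated. Apart from one moment lemma, proved in full, the argument uses only Taylor's formula and Lévy's continuity theorem.

The devices are classical. Passing from a ratio to the sign of a linear combination goes back to Geary (1930) and Fieller (1932). Huber (1964) used the same inversion for monotone M-estimators, and it is standard for quantiles. The computation of the kernel constants is that of Ferraty *et al.* (2007). The observation that the squares of the two kernels are kernels of the same kind appears in Gardes and Girard (2012). What is offered here is their combination into a short proof under consistent assumptions.

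Section 2 describes the model and compares the assumptions with the original ones. Section 3 contains the theorem, its proof and the confidence interval. The moment lemma is proved in Section 4.

## 2 Model and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable real Hilbert space. Fix $\theta\in\mathcal H\setminus\{0\}$ and a version of the conditional distribution function
$$F(\theta,v,x')=\mathbb P\big(Y\le v\mid \langle X,\theta\rangle=\langle x',\theta\rangle\big).$$
It depends on $x'$ only through $\langle x',\theta\rangle$. Fix also $x\in\mathcal H$, a neighbourhood $\mathcal N_x$ of $x$, a compact set $S_R\subset\mathbb R$, and an interior point $y$ of $S_R$ such that
$$p:=F(\theta,y,x)\in(0,1).$$

Put $D_i=|\langle x-X_i,\theta\rangle|$ and $\phi(h)=\mathbb P(0<D_1<h)$. For positive bandwidths $h_K,h_H\to0$, let
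$$K_i=K(D_i/h_K)\,\mathbf 1_{\{0<D_i<h_K\}},\qquad H_i=H\big((y-Y_i)/h_H\big).$$
With the convention $0/0=0$, the estimator is
$$\widehat F=\widehat F(\theta,y,x)=\frac{\sum_{i=1}^nK_iH_i}{\sum_{i=1}^nK_i}.$$
Its deterministic bias term is
$$B_n=\frac{\mathbb E[K_1H_1]}{\mathbb EK_1}-p .$$

We use the following assumptions.

- **(A1)** $\phi(h)>0$ for all $h>0$.
- **(A2)** There are $C,b_1,b_2>0$ such that, for $y_1,y_2\in S_R$ and $x_1,x_2\in\mathcal N_x$,
$$|F(\theta,y_1,x_1)-F(\theta,y_2,x_2)|\le C\big(\|x_1-x_2\|^{b_1}+|y_1-y_2|^{b_2}\big).$$
- **(A3)** $H$ is a distribution function with a density $H'$, and $\int|s|^{b_2}H'(s)\,ds<\infty$.
- **(A4)** $K$ is continuous on $[0,1]$ and of class $\mathcal C^1$ on $[0,1)$, with $K'\le0$ and $K(1)>0$.
- **(A5)** For each $s\in[0,1]$, $\phi(sh)/\phi(h)$ has a limit $\xi_0(s)$ as $h\to0$.
- **(A6)** $n\phi(h_K)\to\infty$.
- **(A7)** $\sqrt{n\phi(h_K)}\,B_n\to0$.

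**Comments on the assumptions.** With the conventions of Remark 1 below, each (A$k$) follows from assumption (H$k$) of [8]. In particular, (A6) follows from (H6)(i), which reads $\log n/(n\phi(h_K))\to0$. Since $|B_n|\le1$, (A7) follows from (H7)(ii), which reads $\sqrt{n\phi(h_K)}\to0$.

These two printed conditions contradict each other. Moreover, no distribution function satisfies the requirement $\int H^2<\infty$ of (H3). Read literally, the original theorem is therefore vacuous. Assumptions (A1)–(A7) are weaker and can hold together (Remark 2), and Theorem 1 shows that (A7) is necessary for the original conclusion.

**Remark 1** Three points left implicit in [8] have been made explicit.

1. The condition $0<p<1$ allows division by the variance. The proof in [8] applies (H2) on both sides of $y$, so $y$ must be interior to $S_R$. At a left endpoint, (H2) would allow an atom of $Y$ at $y$, and the estimator could be inconsistent.
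2. The value $K(1)$ is understood as the left limit of $K$ at $1$.
3. The weights vanish outside the ball whose probability is $\phi(h_K)$. If $\langle X,\theta\rangle$ has no atoms, this is automatic for a kernel supported on $[0,1]$. The proof is unchanged if closed balls are used in both $K_i$ and $\phi$, or if the absolute value is removed from $D_i$.

## 3 Main result: the limit law of $\widehat F(\theta,y,x)$

For $j=1,2$, set
$$C_j=K^j(1)-\int_0^1(K^j)'(s)\,\xi_0(s)\,ds,\qquad \sigma^2=\frac{C_2}{C_1^2}\,p(1-p).$$
By (A4), $C_j\ge K^j(1)>0$. These are the constants of [8], identified in its equation (16) as the limits of $\mathbb EK_1^j/\phi(h_K)$. The integrand displayed in its Theorem 1 is misprinted.

**Theorem 1** *In the setting of Section 2, assume (A1)–(A6). Then $B_n=O(h_K^{b_1}+h_H^{b_2})$ and*
$$\sqrt{\frac{n\phi(h_K)}{\sigma^2}}\,\Big(\widehat F(\theta,y,x)-F(\theta,y,x)-B_n\Big)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{1}$$
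*Moreover,*
$$\sqrt{\frac{n\phi(h_K)}{\sigma^2}}\,\Big(\widehat F(\theta,y,x)-F(\theta,y,x)\Big)\xrightarrow{\mathcal D}\mathcal N(0,1)\tag{2}$$
*if and only if (A7) holds. In particular, (2) holds when $n\phi(h_K)(h_K^{2b_1}+h_H^{2b_2})\to0$.*

Statement (2) is the conclusion of [8, Theorem 1]. The proof uses one lemma.

**Lemma 1** *Under (A1)–(A5), for $j,k\in\{1,2\}$,*
$$\frac{\mathbb EK_1^j}{\phi(h_K)}\longrightarrow C_j,\qquad \frac{\mathbb E[K_1^jH_1^k]}{\mathbb EK_1^j}=p+O\big(h_K^{b_1}+h_H^{b_2}\big).$$

**Proof of Theorem 1.** The bound on $B_n$ is the case $j=k=1$ of the lemma. Fix $t\in\mathbb R$ and put
$$a_n=\sqrt{n\phi(h_K)},\qquad c_n=p+B_n+\frac{t\sigma}{a_n},\qquad V_i=\frac{K_i(H_i-c_n)}{\sigma C_1a_n}.$$
Since $c_n\to p$, we may assume $0<c_n<1$. Clearing the denominator gives
$$\Big\{\frac{a_n}{\sigma}\big(\widehat F-p-B_n\big)\le t\Big\}=\{\widehat F\le c_n\}=\Big\{\sum_{i=1}^nV_i\le0\Big\}.\tag{3}$$
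This includes the case where every $K_i$ vanishes, since all three events then occur.

By the definition of $B_n$, we have $\mathbb E[K_1(H_1-c_n)]=-t\sigma\,\mathbb EK_1/a_n$. Lemma 1 therefore yields
$$n\,\mathbb EV_1=-t\,\frac{\mathbb EK_1}{C_1\phi(h_K)}\longrightarrow-t,$$
$$n\,\mathbb EV_1^2=\frac{\mathbb E[K_1^2(H_1^2-2c_nH_1+c_n^2)]}{\sigma^2C_1^2\,\phi(h_K)}\longrightarrow\frac{C_2\,(p-2p^2+p^2)}{\sigma^2C_1^2}=1.$$
Also $|V_1|\le K(0)/(\sigma C_1a_n)\to0$, so $n\,\mathbb E|V_1|^3\to0$. From $|e^{\mathrm iv}-1-\mathrm iv+v^2/2|\le|v|^3/6$ we obtain, for every real $u$,
$$\mathbb E\,e^{\mathrm iu(V_1+\dots+V_n)}=\Big(1+\frac{-\mathrm iut-u^2/2+o(1)}{n}\Big)^n\longrightarrow e^{-\mathrm iut-u^2/2}.$$
By Lévy's continuity theorem, $\sum_iV_i$ converges in distribution to $\mathcal N(-t,1)$. Hence the probability of (3) tends to $\Phi(t)$, where $\Phi$ is the standard normal distribution function. This proves (1).

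The left sides of (2) and (1) differ by the number $a_nB_n/\sigma$. Along any subsequence on which this number tends to $d\in[-\infty,\infty]$, the distribution function of the left side of (2) tends to $\Phi(\cdot-d)$. Thus (2) holds exactly when every such $d$ is zero, which is (A7). $\square$

For applications the variance has to be estimated. Put
$$\widehat s_n^{\,2}=\widehat F(1-\widehat F)\,\frac{\sum_iK_i^2}{\big(\sum_iK_i\big)^2}.$$
Here the factor $1-\widehat F$ replaces the infinite factor $\int H^2$ in the variance estimator of [8].

**Corollary 1** *Under (A1)–(A7), $(\widehat F-p)/\widehat s_n\xrightarrow{\mathcal D}\mathcal N(0,1)$. For $0<\gamma<1$, the interval*
$$\widehat F\pm\Phi^{-1}(1-\gamma/2)\,\widehat s_n$$
*therefore contains $F(\theta,y,x)$ with probability tending to $1-\gamma$.*

**Proof.** For $j=1,2$, the variable $a_n^{-2}\sum_iK_i^j$ has mean tending to $C_j$ and variance at most $K(0)^{2j}/a_n^2$. It therefore tends to $C_j$ in probability. By (2), $\widehat F\to p$ in probability. Hence $a_n\widehat s_n\to\sigma>0$ in probability, and Slutsky's lemma applied to (2) gives the result. $\square$

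**Remark 2** The following example shows that (A1)–(A7) are compatible, and that (H7) cannot simply be deleted from [8].

Take $\mathcal H=\mathbb R$, $\theta=1$, $x=y=0$ and $Y=|X|+\varepsilon$, with $X$ and $\varepsilon$ independent and uniform on $(-1,1)$. Let $K(s)=2-s$ on $[0,1]$, let $H'$ be the symmetric triangular density on $[-2,2]$, and let $h_K=h_H=h=n^{-\alpha}$ with $0<\alpha<1$. Then $\phi(h)=h$, $p=1/2$, and (A1)–(A6) hold with $b_1=b_2=1$. For large $n$ we have $\mathbb E[H_1\mid X_1]=(1-|X_1|)/2$ on $\{|X_1|<h\}$, so
$$B_n=-\frac h2\,\frac{\int_0^1s(2-s)\,ds}{\int_0^1(2-s)\,ds}=-\frac{2h}9 .$$
Thus (A7) holds exactly when $\alpha>1/3$.

For $\alpha=2/9$ we have $nh^4=n^{1/9}$ and $nh^5=n^{-1/9}$. All of (H1)–(H6) in [8] are then satisfied, apart from the impossible condition $\int H^2<\infty$. Nevertheless (2) fails, while (1) holds.

## 4 Proof of the technical lemma

**Proof of Lemma 1.** By (A4), $(K^j)'$ is nonpositive and integrable on $[0,1)$, and
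$$K_1^j=K^j(1)\,\mathbf 1_{\{0<D_1<h_K\}}-\int_0^1(K^j)'(s)\,\mathbf 1_{\{0<D_1<sh_K\}}\,ds .$$
Take expectations and divide by $\phi(h_K)$. Since $0\le\phi(sh_K)/\phi(h_K)\le1$, the first assertion follows from (A5) by dominated convergence.

For the second assertion, (A2) gives a constant $C'$ such that
$$|F(\theta,v,x')-p|\le C'\big(\|x'-x\|^{b_1}+|v-y|^{b_2}\big)\qquad(x'\in\mathcal N_x,\ v\in\mathbb R).\tag{4}$$
Indeed, for $v\notin S_R$ the left side is at most $1$, while $|v-y|$ is bounded away from zero.

The point $X'=x+\langle X_1-x,\theta\rangle\,\theta/\|\theta\|^2$ has the same index as $X_1$. On $\{K_1>0\}$ it satisfies $\|X'-x\|\le h_K/\|\theta\|$, so it lies in $\mathcal N_x$ for all large $n$.

Now $H^k$ is a distribution function with density at most $2H'$, and $H_1^k=\int\mathbf 1_{\{Y_1\le y-h_Hs\}}\,dH^k(s)$. By Fubini's theorem and (4), almost surely on $\{K_1>0\}$,
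$$\begin{aligned}
\Big|\mathbb E\big[H_1^k\mid\langle X_1,\theta\rangle\big]-p\Big|
&=\Big|\int\big(F(\theta,y-h_Hs,X')-p\big)\,dH^k(s)\Big|\\
&\le C'\Big(\frac{h_K^{b_1}}{\|\theta\|^{b_1}}+2h_H^{b_2}\int|s|^{b_2}H'(s)\,ds\Big).
\end{aligned}$$
The last integral is finite by (A3). Since $K_1^j$ is a nonnegative function of $\langle X_1,\theta\rangle$, multiplying by $K_1^j$ and taking expectations gives the second assertion. $\square$
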